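# Covariate adjusted regression when the form of the distortion is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjusted regression recovers a linear regression from variables that an observed confounder has rescaled or shifted. We allow each distortion to be any increasing transformation that depends on the confounder and averages to the identity. Undistorted predictors may depend on the confounder. We show that the coefficients and latent variables are identified if the error is independent of predictors and confounder, the latent distorted predictors are continuous and independent of the confounder, and an overlap condition holds.

Suppose further that the model is smooth in the predictors, the response has all moments, and the dependence on a $d$-dimensional confounder, whose density is bounded above and below, is Hölder of order $s$. The minimax exponent for the coefficients is then $\min(1/2,2s/d)$. For $s>d/4$, a binning estimator is root-$n$ consistent and asymptotically normal, with a consistent variance estimator.

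Finally, for continuous predictors with a common rectangular support, and under regularity conditions, the data reveal which predictors are distorted, apart from pure shifts and predictors without effect. In that setting the slopes are identified even if no predictor is independent of the confounder.

### Keywords

Asymptotic normality; Binning; Conditional ranks; Identification; Minimax rates; Monotone distortion

## 1 Introduction

Clinical measurements often depend on a characteristic of the subject that is not itself of interest. Plasma protein levels vary with body mass index, for example, so a regression of one protein on another also reflects their common dependence on body size. In covariate adjusted regression, Şentürk and Müller (2005, 2006) write the observed response and predictors as

$$\tilde Y=\psi(U)Y,\qquad \tilde X_r=\phi_r(U)X_r .$$

Here $U$ is the observed confounder, the unknown factors have mean one, and the latent variables follow a linear model. Şentürk and Nguyen (2009) added undistorted predictors, such as age, that may depend on $U$. This is partial covariate adjusted regression (PCAR). Other work treats nonlinear regression (Cui et al., 2009), nonparametric regression (Delaigle, Hall and Zhou, 2016), several confounders (Nguyen and Şentürk, 2008), and a factor combined with a shift (Zhang, Lin and Li, 2019).

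These methods exist because the action of the confounder is seldom known. Yet all of them take that action to be affine in the distorted variable. This excludes a confounder that changes the curvature of an assay, or affects only its high readings. PCAR must also be told which predictors are distorted, and Şentürk and Nguyen (2009, Section 3) argue that statistical analysis cannot settle this.

The goal of this paper is a theory for the model

$$Y=\gamma_0+\gamma^{\rm T}X+\delta^{\rm T}Z+e,\qquad \tilde Y=\psi(U,Y),\qquad \tilde X_r=\phi_r(U,X_r), \tag{1}$$

where the distortions are increasing in their second argument and have no specified form.

Section 2 proves identification under independence and overlap conditions. Section 3 constructs an estimator. Under smoothness and moment conditions, Section 4 gives its limit distribution and a lower bound with matching exponent. The lower bound already holds for affine distortions, so passing from these to general increasing distortions costs nothing in the exponent. Section 5 shows, for predictors with a common rectangular support, how the data determine which of them need adjustment, up to shifts. Section 6 contains the technical conditions and proofs, Section 7 a discussion, and the Appendix two lemmas.

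Several ingredients come from other areas:

- Increasing warps that average to the identity are known to be removable by averaging quantile functions (Boissard, Le Gouic and Loubes, 2015; Panaretos and Zemel, 2016). Tabak and Trigila (2018) and Lipnick et al. (2025) remove confounders through the corresponding barycenter. This handles $X_r$ in (1), but not $Y$, which depends on $U$ through $Z$.
- We use conditional ranks (Imbens and Newey, 2009), ranks as instruments (Durbin, 1954), partial means (Newey, 1994) and the generalized jackknife (Schucany, Gray and Owen, 1971).
- The threshold $d/4$ and the exponent $2s/d$ occur for other functionals in Robins et al. (2008) and Newey and Robins (2018).
- Our lower bound hides a rough mean in Gaussian noise, as in Wang et al. (2008), and matches moments of Poisson intensities, as in Wu and Yang (2016).
- Section 5 draws on rank and derivative arguments for transformation models (Han, 1987; Horowitz, 1996).

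To our knowledge, identification, inference and optimal rates have not been established for (1).

## 2 Regression models with monotone distortions

Let $U\in[0,1]^d$, $X\in\mathbb R^p$, $Z\in\mathbb R^q$ and $k=p+q\ge1$. Write $W=(X,Z)$, $\tilde W=(\tilde X,Z)$ and $\alpha=(\gamma_0,\gamma^{\rm T},\delta^{\rm T})^{\rm T}$. We observe $n$ independent copies of $(\tilde Y,\tilde W,U)$ from (1), and assume the following.

- **(M1)** The measurable maps $\psi$ and $\phi_r$ are increasing bijections of $\mathbb R$ for each $u$, and $E\psi(U,y)=y$ and $E\phi_r(U,x)=x$ for all $x,y$.
- **(M2)** The error has mean zero and is independent of $(W,U)$. Also $E|\psi(U,t+e)|<\infty$ for all $t$.
- **(M3)** Each $X_r$ has a continuous distribution function and is independent of $U$.

For positive multiplicative distortions, (M1) is the usual requirement that the factors have mean one. As in PCAR, $Z$ may depend on both $X$ and $U$.

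Let $F_r(\cdot|u)$ and $Q_r(\cdot|u)$ be the distribution and quantile functions of $\tilde X_r$ given $U=u$, and let $Q_r$ be the quantile function of $X_r$. We write $F$ and $Q$ for the coordinatewise maps. Define

$$V=F(\tilde X|U),\qquad \mu(v,z,u)=E(\tilde Y\mid V=v,Z=z,U=u).$$

The vector $V$ of conditional ranks is unaffected by the distortions.

Fix a product $h(v,z)$ of infinitely differentiable univariate densities, with compact support in $(0,1)^p\times\mathbb R^q$. Overlap is needed only on this support, which may be small.

- **(M4)** For almost every $u$, the measure $h(v,z)\,dv\,dz$ is absolutely continuous with respect to the law of $(V,Z)$ given $U=u$.

Holding $(v,z)$ fixed and averaging over the marginal law of $U$ removes every distortion:

$$E\,Q(v|U)=Q(v),\qquad E\,\mu(v,z,U)=\gamma_0+\gamma^{\rm T}Q(v)+\delta^{\rm T}z. \tag{2}$$

To turn (2) into equations for $\alpha$, put $H(v,z)=h(v,z)(1,v^{\rm T},z^{\rm T})^{\rm T}$ and define the $(k+1)\times(k+2)$ matrix

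$$T(u)=\int H(v,z)\,\{1,\ Q(v|u)^{\rm T},\ z^{\rm T},\ \mu(v,z,u)\}\,dv\,dz .$$

### Theorem 1

*Under (M1)–(M4), $E\,T(U)=(A,\ A\alpha)$ for a nonsingular matrix $A$. Hence the law of the observations determines $\alpha$. Moreover, $(Y,X)$ is almost surely a function of $(\tilde Y,\tilde W,U)$, and this function is determined by the same law.*

The last statement identifies the distorting functions wherever they act on the data.

Components of $Z$ with finitely many values, such as sex, are allowed in Theorems 1–3. For these, integrals are sums, the factor of $h$ is a nondegenerate mass function, and the kernel below is the indicator of equality. The proofs are unchanged.

## 3 Estimation procedure

The PCAR estimator can fail as soon as two forms of distortion are mixed. With one predictor it estimates $E\{\beta_1(U)\tilde X\}/E\tilde X$, where $\beta_1(u)$ is the slope of $\tilde Y$ on $\tilde X$ at $U=u$. If $\tilde Y=a_1(U)Y$ and $\tilde X=X+a_2(U)$, this equals

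$$\gamma_1\left[1+\operatorname{cov}\{a_1(U),a_2(U)\}/EX\right],$$

which can have the wrong sign. We therefore estimate $E\,T(U)$ instead.

Let $f(w|u)$ and $f_r(x_r|u)$ be the conditional densities of $\tilde W$ and $\tilde X_r$, and let $g(w|u)=f(w|u)E(\tilde Y\mid\tilde W=w,U=u)$. For $w=(x,z)$, collect

$$\vartheta(w,u)=\left[\{F_r(x_r|u)\}_{r\le p},\ \{f_r(x_r|u)\}_{r\le p},\ f(w|u),\ g(w|u)\right].$$

The substitution $v=F(x|u)$ gives

$$T(u)=\int_{\mathcal R}G\{w,\vartheta(w,u)\}\,dw,\qquad G\{w,(v,a,f,g)\}=H(v,z)\,\{1,w^{\rm T},g\,\iota(f)\}\prod_{r=1}^p a_r . \tag{3}$$

Here $\iota$ is a smooth function on $\mathbb R$ with $\iota(f)=1/f$ for $f\ge c_0/2$. The rectangle $\mathcal R$ and constant $c_0$ are those of condition (C3) in Section 6. Thus $G$ is smooth. Dots will denote derivatives in its second argument.

Fix $\epsilon\in(0,1/2)$ and set

$$m=\lceil n^{(1-2\epsilon)/d}\rceil^d,\qquad L=\lceil n^\epsilon\rceil,\qquad N=\lceil3/\epsilon\rceil,\qquad b=n^{-\epsilon/(8k)} .$$

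Take a bounded, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil 8k/\epsilon\rceil$. Let $K_b$ be its product version with bandwidth $b$. Subject $i$ supplies a noisy version of $\vartheta(w,U_i)$, namely

$$\xi_i(w)=\left[\{1(\tilde X_{ri}\le x_r)\}_{r\le p},\ \{K_b(\tilde X_{ri}-x_r)\}_{r\le p},\ K_b(\tilde W_i-w),\ \tilde Y_iK_b(\tilde W_i-w)\right].$$

The first step fits polynomials within bins. Divide $[0,1]^d$ into $m$ equal cubes $B_j$. Let $\pi(u)$ list the monomials of degree less than $s$, in coordinates that rescale the bin containing $u$ to the unit cube. Put

$$\zeta_i(w)=\{\pi(U_i)\pi(U_i)^{\rm T},\ \xi_i(w)\pi(U_i)^{\rm T}\}.$$

If $\zeta=(\Gamma,\Xi)$ is an average of such pairs within a bin, the least squares fit at $U_i$ is $\theta=\Xi\Gamma^{-1}\pi(U_i)$. With this $\theta$, define

$$\Lambda_i(w,\zeta)=\chi(\zeta)\left\{G(w,\theta)+\dot G(w,\theta)[\xi_i(w)-\theta]\right\}. \tag{4}$$

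The cutoff $\chi$ discards unstable fits. It is a fixed smooth function with compact support in $\{\Gamma\text{ positive definite}\}$. It equals one near a compact set containing all the population values

$$\zeta_j^*(w)=E\{\zeta_i(w)\mid U_i\in B_j\},\qquad w\in\mathcal R .$$

The bounds in (C1) and (C2) supply such a set, independently of $n$.

The second step removes the bias caused by small bins. A bin holds only about $n^{2\epsilon}$ subjects, and the resulting bias does not average out across bins. Arrange the subjects of each bin in a circle, in the order of their indices. For $\nu=1,\dots,N$, let $\bar\zeta_{i\nu}(w)$ be the average of $\zeta_l(w)$ over the $\nu L$ subjects following $i$. Let $c_1,\dots,c_N$ solve the Vandermonde system

$$\sum_\nu c_\nu=1,\qquad \sum_\nu c_\nu\nu^{-l}=0\quad(l=1,\dots,N-1). \tag{5}$$

The estimator is

$$\hat T_i=\sum_{\nu=1}^Nc_\nu\int_{\mathcal R}\Lambda_i\{w,\bar\zeta_{i\nu}(w)\}\,dw,\qquad (\hat A,\hat a)=\frac1n\sum_{i=1}^n\hat T_i,\qquad \hat\alpha=\hat A^{-1}\hat a . \tag{6}$$

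Let $E_n$ be the event that every bin holds more than $2NL$ subjects. If $E_n$ fails or $\hat A$ is singular, set $\hat\alpha=0$.

## 4 Asymptotic properties

Conditions (C1)–(C4) of Section 6 require a confounder density bounded above and below, smoothness in the predictors, Hölder smoothness $s>0$ in $u$, overlap, and moments. The confounder density need not be continuous. A *class* is the set of models satisfying (M1)–(M3) and (C1)–(C4) with a fixed choice of all bounds, including a bound on $|\alpha|$.

Let $f_V(v,z|u)$ be the conditional density of $(V,Z)$, and put

$$\rho(v,z,u)=\mu(v,z,u)-\gamma_0-\gamma^{\rm T}Q(v|u)-\delta^{\rm T}z .$$

Define

$$\begin{aligned}
\eta={}&\frac{H(V,Z)}{f_V(V,Z|U)}\{\tilde Y-\mu(V,Z,U)\}+\int H(v,z)\rho(v,z,U)\,dv\,dz\\
&+\sum_{r=1}^p\int H(v,z)\frac{\partial\rho}{\partial v_r}(v,z,U)\{v_r-1(V_r\le v_r)\}\,dv\,dz .
\end{aligned} \tag{7}$$

The three terms account for the regression error, the sampling of $U$, and the estimation of the ranks.

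### Theorem 2

*(a) Uniformly over a class,*

$$\hat\alpha-\alpha=O_p\{n^{-1/2}+n^{-2s(1-2\epsilon)/d}\}.$$

*(b) Suppose $s>d/4$, and choose $\epsilon$ with $s(1-2\epsilon)>d/4$. For every model in the class,*

$$\sqrt n(\hat\alpha-\alpha)\xrightarrow{\mathcal D}\mathbb N(0,\Sigma),\qquad \Sigma=A^{-1}E(\eta\eta^{\rm T})A^{-\rm T}.$$

*The matrix $\Sigma$ is positive definite if $e$ is nondegenerate.*

The variance can be estimated from the quantities already computed in (6).

### Theorem 3

*Let $\hat J_i=\hat A^{-1}\hat T_i(-\hat\alpha^{\rm T},1)^{\rm T}$. Under the conditions of Theorem 2(b),*

$$\hat\Sigma=n^{-1}\sum_i\hat J_i\hat J_i^{\rm T}\xrightarrow{p}\Sigma .$$

For nondegenerate $e$, the interval $\hat\alpha_r\pm z_{a/2}(\hat\Sigma_{rr}/n)^{1/2}$ therefore has asymptotic coverage $1-a$, where $z_{a/2}$ is the upper normal quantile.

To state the lower bound, let $p\ge1$ and let $\mathcal P_0$ consist of the models

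$$\tilde X_1=X^\circ+a_1(U),\qquad \tilde Y=\{1+a_2(U)\}(X^\circ+e^\circ)+a_3(U). \tag{8}$$

Here $X^\circ$, $e^\circ$ and the remaining predictors are independent standard normal variables, independent of $U$. The density of $U$ lies in $[1/2,2]$, each $a_l$ has Hölder norm of order $s$ at most one, and $a_2\ge0$.

Model (8) has the form (1), with

$$X_1=X^\circ+Ea_1(U),\qquad Y=\{1+Ea_2(U)\}(X^\circ+e^\circ)+Ea_3(U).$$

In particular, $\gamma_1=1+Ea_2(U)$. These Gaussian models with affine distortions satisfy (C1)–(C4) with common bounds, so every class with sufficiently generous bounds contains $\mathcal P_0$.

### Theorem 4

*For every $\tau>\min(1/2,2s/d)$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\gamma_1}\ \sup_{\mathcal P_0}\ \operatorname{pr}(|\hat\gamma_1-\gamma_1|>n^{-\tau})\ge\tfrac12,$$

*where the infimum is over all estimators.*

**Remark.** Since $\epsilon$ is arbitrary, the minimax exponent over any class containing $\mathcal P_0$ is exactly $\min(1/2,2s/d)$. Root-$n$ estimation is possible for $s>d/4$ and impossible for $s<d/4$. With a scalar confounder, any Hölder exponent above $1/4$ suffices.

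## 5 Choosing the predictors to adjust

We now treat all predictors alike. Write $\tilde W_r=\phi_r(U,W_r)$ for $r=1,\dots,k$, where $\phi_r$ may be the identity, and let $\alpha_r$ be the slope of $W_r$. Condition (C5) gives $W$ a rectangular support $I_1\times\dots\times I_k$ that does not depend on $u$.

Call $\phi_r$ a *shift* if $\phi_r(u,x)=x+c_r(u)$ on $I_r$. In that case we take this formula to hold on all of $\mathbb R$. The identity is a shift. Let

$$\mathcal A=\{r:\ \alpha_r\ne0\text{ and }\phi_r\text{ is not a shift}\}.$$

Compare two subjects with the same confounder value $u$. The first has observed predictors $w$, and the second differs only by an increase of $t$ in coordinate $r$. The response distortion preserves their order. Hence the probability that the second has the larger response is

$$\mathcal C_r(t;w,u)=\Omega\left[\alpha_r\{\phi_r^{-1}(u,w_r+t)-\phi_r^{-1}(u,w_r)\}\right], \tag{9}$$

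where $\Omega$ is the distribution function of the difference of two independent errors. For a shift, (9) depends on $t$ alone, however strongly $W_r$ depends on $U$. This is what separates distortion from dependence.

To use (9), partition $\mathbb R^k\times[0,1]^d$ by a grid of cubes of side $1/\lceil n^{1/(3k+3d)}\rceil$. Keep the cubes that lie in $[-\log n,\log n]^k\times[0,1]^d$ and hold at least $\sqrt n$ subjects. For two kept cubes differing by a translation $t>0$ in coordinate $r$, compute the Mann–Whitney proportion of pairs in which the second cube has the larger response. Put $r$ in $\hat{\mathcal A}$ if two such proportions with the same $t$ differ by more than $1/\log n$.

### Theorem 5

*Assume (M1), (M2), (C1) and (C5). No independence between $W$ and $U$ is required in (a) or (b).*

*(a) Among models satisfying these conditions, the law of the observations determines $\mathcal A$ and the slopes $\alpha_1,\dots,\alpha_k$.*

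*(b) If (C6) also holds, then $\operatorname{pr}(\hat{\mathcal A}=\mathcal A)\to1$.*

*(c) Suppose each $W_r$ is either undistorted or independent of $U$. If no predictor with nonzero slope is distorted by a nonzero shift, then (M1)–(M3) hold with $\mathcal A$ as the set of distorted predictors and with the same coefficients. If instead $\psi$ is affine in $y$, they hold with the same slopes.*

Suppose that (C6) holds and that the description in (c) meets the conditions of Theorem 2(b). Then Theorems 2(b) and 3 also hold for the estimator computed with $\hat{\mathcal A}$, because it equals the estimator computed with $\mathcal A$ with probability tending to one.

The common support cannot be dropped from (a). Let $X$ and $e$ be uniform on $(-1,1)$, with $X,e,U$ independent. Let $a=a(U)$ be nonconstant, with mean zero and $|a|\le1/2$. Take $Y=X+e$, $\tilde W=X+a$, and $\psi(u,y)=y+a(u)y^2/10$ for $|y|\le3$. For $|t|\le5/2$,

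$$E\psi\{U,t-a(U)\}=(1-Ea^2/5)\,t+Ea^3/10 .$$

Since $\tilde Y=\psi\{U,\tilde W+e-a(U)\}$, the same data satisfy (1) with $\tilde W$ undistorted and slope $1-Ea^2/5$. In each description, the response distortion is extended to $\mathbb R$ along its tangent lines.

## 6 Proofs of the main results

Let $C^s$ be the Hölder space on $[0,1]^d$ whose derivatives of order $\lceil s\rceil-1$ have exponent $s+1-\lceil s\rceil$. Call $a(u,w)$ *$s$-regular* if it is infinitely differentiable in $w$, and if it and each of its $w$-derivatives have $C^s$ norms in $u$ that are bounded on compact sets of $w$. By the product and chain rules, this property is preserved by multiplication, differentiation in $w$, and substitution of $s$-regular functions for $w$.

The technical conditions are as follows.

- **(C1)** The density of $U$ is bounded above and away from zero on $[0,1]^d$.
- **(C2)** The following are $s$-regular: the inverses $\phi_r^{-1}(u,x)$, the distribution functions $F_r^\circ$ of $X_r$, the density $f^\circ(w|u)$ of $W$ given $U=u$, and $M(u,t)=E\psi(u,t+e)$.
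- **(C3)** There are a compact rectangle $\mathcal R$ and $c_0>0$ such that $w\in\mathcal R$ and $f(w|u)\ge c_0$ whenever $\{F(x|u),z\}\in\operatorname{supp}h$.
- **(C4)** For every $j$, $\sup_uE(|\tilde Y|^j\mid U=u)<\infty$.

Condition (C3) implies (M4). The last two conditions are used only for Theorem 5.

- **(C5)** For a product $I$ of open intervals $I_r$, possibly unbounded, $f^\circ(w|u)$ is continuous and positive on $I\times[0,1]^d$ and vanishes elsewhere. Each $\phi_r^{-1}$ is jointly continuous, with a jointly continuous positive derivative in its second argument. The error has a bounded density $f_e$.
- **(C6)** The distribution function $F_Y(y|w,u)$ of $\psi\{u,\gamma_0+\sum_r\alpha_r\phi_r^{-1}(u,w_r)+e\}$ satisfies, for some $C,c>0$ and all $|w-w'|\le1$,
$$\sup_y|F_Y(y|w,u)-F_Y(y|w',u')|\le C(1+|w|)^C(|w-w'|+|u-u'|)^c .$$

We use the following notation. The letter $C$ denotes constants that do not depend on $n$, and $r_n=m^{-s/d}+n^{-1}$. For a subject $i$ in bin $j$, put

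$$R_i=1+|\tilde Y_i|,\qquad T_i^*=\int_{\mathcal R}\Lambda_i\{w,\zeta_j^*(w)\}\,dw .$$

### Proof of Theorem 1

By (M1) and (M3),

$$F_r(x|u)=F_r^\circ\{\phi_r^{-1}(u,x)\},\qquad Q_r(v|u)=\phi_r\{u,Q_r(v)\}.$$

Thus $V_r=F_r^\circ(X_r)$ and $X_r=Q_r(V_r)$ almost surely. Averaging the second formula gives the first identity in (2), so $X$ is recovered from the observations.

Put $t(v,z)=\gamma_0+\gamma^{\rm T}Q(v)+\delta^{\rm T}z$. By (M2), given $(V,Z,U)=(v,z,u)$ the response has the law of $\psi\{u,t(v,z)+e\}$. By (M4), this conditional law is determined almost everywhere under the product of $h$ and the law of $U$. Its mean is $M\{u,t(v,z)\}$. Fubini's theorem and (M1) give $EM(U,t)=E(t+e)=t$, which is the second identity in (2).

Monotonicity of $Q_r(\cdot|u)$ and $M(u,\cdot)$ provides integrable bounds on the compact support of $h$. We may therefore integrate (2) against $H$. This gives $E\,T(U)=(A,A\alpha)$, where

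$$A=\int H(v,z)\{1,Q(v)^{\rm T},z^{\rm T}\}\,dv\,dz .$$

The coordinates are independent under $h$, and each $Q_r$ is strictly increasing. Hence

$$\det A=\prod_{r=1}^p\operatorname{cov}_h\{v_r,Q_r(v_r)\}\prod_{l=1}^q\operatorname{var}_h(z_l)>0 . \tag{10}$$

Let $F_e$ and $Q_e$ be the distribution and quantile functions of $e$. The conditional $\tau$-quantile of the response is $\psi\{u,t(v,z)+Q_e(\tau)\}$. Its average over $U$ is $t(v,z)+Q_e(\tau)$, so $Q_e$ is determined. The conditional distribution function of the response, evaluated at $\tilde Y$, equals $F_e(e)$. Since $e=Q_e\{F_e(e)\}$ almost surely, both $e$ and $Y$ are recovered. ∎

### Proof of Theorem 2

By (C1), each expected bin count is of order $n^{2\epsilon}$. Chernoff's inequality and a union bound give $\operatorname{pr}(E_n)\to1$. Lemma 2(a), Lemma 2(c) and Chebyshev's inequality then show that

$$n^{-1}\sum_i(\hat T_i-T_i^*)=o_p(n^{-1/2}).$$

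Let $T_i^\infty$ be as in Lemma 1. The matrices $T_i^*-T_i^\infty$ are independent and identically distributed, with second moments $o(1)$ and mean $O(m^{-2s/d}+n^{-1})$. Therefore, uniformly over the class,

$$(\hat A,\hat a)=\frac1n\sum_iT_i^\infty+O(m^{-2s/d})+o_p(n^{-1/2}). \tag{11}$$

The $T_i^\infty$ have mean $(A,A\alpha)$ and uniformly bounded second moments.

The entries of $A$ are bounded by (C3). The densities $f_r$ are bounded on $\mathcal R$, so $Q_r(v'|u)-Q_r(v|u)\ge(v'-v)/C$ for $v<v'$ in the support of the corresponding factor of $h$. By (2) and (10), $A^{-1}$ is uniformly bounded. Finally,

$$\hat\alpha-\alpha=\hat A^{-1}(\hat A,\hat a)(-\alpha^{\rm T},1)^{\rm T},\qquad T_i^\infty(-\alpha^{\rm T},1)^{\rm T}=\eta_i,\qquad E\eta=0 .$$

Part (a) follows from (11). In part (b), $m^{-2s/d}=o(n^{-1/2})$, so the central limit theorem and Slutsky's theorem apply.

The first term of (7) has mean zero given $(\tilde W,U)$, and the other terms are functions of $(\tilde W,U)$. If $e$ is nondegenerate, then $\operatorname{var}(\tilde Y\mid\tilde W,U)>0$, because $\psi$ is strictly increasing. The components of $H$ are linearly independent, so by (M4) the first term has a positive definite covariance. Hence $\Sigma$ is positive definite. ∎

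### Proof of Theorem 3

Lemmas 1(b) and 2(b) give $n^{-1}\sum_i|\hat T_i-T_i^\infty|^2\to0$ in probability. Since $\hat A$ and $\hat\alpha$ are consistent, it follows that $n^{-1}\sum_i|\hat J_i-A^{-1}\eta_i|^2\to0$ in probability. The law of large numbers and the Cauchy–Schwarz inequality complete the proof. ∎

### Proof of Theorem 4

If $\tau>1/2$, take $U$ uniform and $a_1=a_3=0$, and compare $a_2=0$ with $a_2=3n^{-\tau}$. The Kullback–Leibler divergence between the samples is $O(n^{1-2\tau})$, which tends to zero. This proves the claim in that case.

Now let $\tau>2s/d$. Choose $\epsilon'>0$ with $2s(1+\epsilon')/d<\tau$, and an integer $K\ge2$ with $K\epsilon'>1$. Divide $[0,1]^d$ into $J=\lceil n^{(1+\epsilon')/d}\rceil^d$ equal cells. Fix a smooth function, compactly supported in the open unit cube, whose square has integral one. Place a rescaled copy in every cell, multiply by $\sigma_n=J^{-s/d}/\log n$, and call the result $\beta(u)$.

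*Two types of cell.* Give each cell its own independent standard normal variables $\varepsilon_1,\varepsilon_2,\varepsilon_3$. On that cell set $a_1=\beta\varepsilon_1$, and

$$\begin{aligned}
\text{type 1:}\quad&a_2=\beta^2,&&a_3=0,\\
\text{type 0:}\quad&a_2=0,&&a_3=\beta\varepsilon_1+\sqrt3\,\beta\varepsilon_2+\sqrt2\,\beta^2\varepsilon_3 .
\end{aligned}$$

Let $P_t^{(l)}$ be the law of $l$ observations from a cell of type $t$, with $U$ uniform on the cell and the $\varepsilon$'s integrated out. For either type, a single pair $(\tilde X_1,\tilde Y)$ at $U=u$ is centered normal with covariance

$$\begin{pmatrix}1+\beta^2&1+\beta^2\\1+\beta^2&2+4\beta^2+2\beta^4\end{pmatrix}.$$

Hence $P_0^{(l)}=P_1^{(l)}$ for $l=0,1$.

*Cell weights.* There are laws $\Pi_0,\Pi_1$ on $[1,2]$ with equal moments of orders $2,\dots,K$ and with means $\bar\omega_0<\bar\omega_1$. To construct them, solve a Vandermonde system for a signed measure on $K+1$ points whose moments of orders $0,\dots,K$ are $0,1,0,\dots,0$. Then normalize its negative and positive parts.

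Independently for each cell, draw the type $t_j$ by a fair coin. Draw a weight $\omega_j$ from $\Pi_{t_j}$ under prior 1, and from $\Pi_{1-t_j}$ under prior 0. Give $U$ the density $J\omega_j/\sum_l\omega_l$ on cell $j$. This density lies in $[1/2,2]$.

The largest of the $3J$ normal variables in absolute value is $O_p(\sqrt{\log n})$. The Hölder norms of the $a_l$ are therefore $O_p(\sigma_nJ^{s/d}\sqrt{\log n})=o_p(1)$. Thus both priors give $\mathcal P_0$ probability tending to one. Under prior $a\in\{0,1\}$, the law of large numbers gives

$$\frac{\gamma_1-1}{\sigma_n^2}=\frac{\sum_j\omega_jt_j}{\sum_j\omega_j}\xrightarrow{p}\frac{\bar\omega_a}{\bar\omega_0+\bar\omega_1}. \tag{12}$$

*Distance between the mixtures.* Let cell $j$ receive a Poisson number of observations with mean $\lambda\omega_j$, where $\lambda=2n/J\le2n^{-\epsilon'}$. With probability tending to one uniformly, there are at least $n$ observations in total. Given the model and the total, they form an ordinary sample when put in random order. It therefore suffices to prove the bound in this experiment, where the cells are independent.

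On the event that a given cell has $l$ observations, its two mixture laws differ by $\frac12d_l\{P_1^{(l)}-P_0^{(l)}\}$, where

$$d_l=\int \exp(-\lambda\omega)\frac{(\lambda\omega)^l}{l!}\,(\Pi_1-\Pi_0)(d\omega).$$

The difference vanishes for $l=0,1$. For $l\ge2$, expand the exponential. Only powers $\omega^i$ with $i\ge2$ occur, and those with $i\le K$ integrate to zero. Consequently

$$\sum_{l\ge2}|d_l|\le2\sum_{i>K}(4\lambda)^i/i!=O(\lambda^{K+1}).$$

The total variation distance between the full mixtures is thus $O(J\lambda^{K+1})=O(n^{1-K\epsilon'})$, which tends to zero.

By (12), the priors separate $\gamma_1$ by a fixed multiple of $\sigma_n^2$, and $n^\tau\sigma_n^2\to\infty$. Suppose an estimator had error at most $n^{-\tau}$ with probability at least $1/2+c$ throughout $\mathcal P_0$, along a subsequence. It would give a test between the mixtures with error probabilities summing to at most $1-2c+o(1)$. This is impossible for $c>0$. ∎

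### Proof of Theorem 5

(a) The observed law determines the continuous function (9) wherever both subjects lie in the interior of the conditional support. Since $f_e$ is bounded, $\Omega'(0)=\int f_e^2>0$. The law therefore determines

$$\kappa_r(w,u)=\partial_t\mathcal C_r(0;w,u)=\alpha_r\,\Omega'(0)\,\partial_x\phi_r^{-1}(u,w_r). \tag{13}$$

If $r\notin\mathcal A$, then $\kappa_r$ is constant. Conversely, suppose $\alpha_r\ne0$ and $\kappa_r$ is constant. Then $\phi_r(u,x)=ax+c(u)$ on $I_r$, and (M1) forces $a=1$. Thus $\mathcal A$ is determined.

For the slopes we use the following observation. Suppose two distortions obey (M1) and satisfy $\phi(u,x)=\phi^*\{u,ax+c(u)\}$ for almost every $u$ and all $x$ in an open interval, with $c$ bounded. Monotonicity and averaging give

$$\inf c\le(1-a)x\le\sup c \tag{14}$$

on that interval. So $a=1$ if $c$ is constant or the interval is unbounded.

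Let a second model, marked by stars, give the same observed law, and put $\lambda=\Omega'(0)/\Omega^{*\prime}(0)$. By (13), $\alpha_r$ and $\alpha_r^*$ vanish together. When they are nonzero, integrating (13) gives

$$\phi_r(u,x)=\phi_r^*\{u,a_rx+c_r(u)\}\quad(x\in I_r),\qquad a_r=\lambda\alpha_r/\alpha_r^*,$$

where $c_r$ is continuous and hence bounded. The map $x\mapsto a_rx+c_r(u)$ sends $I_r$ onto $I_r^*$. Thus either $I_r=\mathbb R$, or a finite endpoint forces $c_r$ to be constant. In both cases (14) gives $a_r=1$. Hence $\alpha_r^*=\lambda\alpha_r$ for every $r$.

If all slopes vanish, the proof is complete. Otherwise, equate the conditional medians of the response in the two models. This yields $\psi(u,y)=\psi^*\{u,\lambda y+c(u)\}$ on a translate of the range of $\sum_r\alpha_rW_r$. Here $c$ is a constant plus $\sum_{\alpha_r\neq0}\alpha_r^*c_r$. Either $c$ is constant, or some predictor with nonzero slope has $I_r=\mathbb R$ and the range is unbounded. By (14), $\lambda=1$.

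(b) Condition on all the $(\tilde W_i,U_i)$. There are at most $\sqrt n$ kept cubes. By the bounded differences inequality, each proportion differs from its conditional mean by more than $n^{-1/5}$ with probability at most $2\exp(-n^{1/10})$.

For continuous distribution functions, $\int F_1\,dF_2$ changes by at most the sum of the uniform changes in $F_1$ and $F_2$. By (C6), each conditional mean is therefore within $O(n^{-c'})$ of (9) evaluated at the cube centers, for some $c'>0$. So, with probability tending to one, all proportions are within $o(1/\log n)$ of those values.

If $r\notin\mathcal A$, then (9) equals $\Omega(\alpha_rt)$ everywhere, and $r$ is not selected. If $r\in\mathcal A$, choose two points where $\kappa_r$ differs. For a small fixed $t>0$, (9) differs at these points, and both translated points remain inside the support. By continuity, the difference stays bounded away from zero for grid approximations of the points and of $t$. By (C1) and (C5), each of the four cubes involved has probability at least a constant times $n^{-1/3}$. They are kept, and $r$ is selected, with probability tending to one.

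(c) A predictor in $\mathcal A$ is distorted, so it is independent of $U$. Replace every other $W_r$ by $\tilde W_r$. The error remains independent of the predictors and $U$. The linear predictor changes by $c(U)$, where $c=\sum\alpha_rc_r$ and the sum runs over the shifts.

In the first case $c=0$, and nothing more is needed. In the second case, let $a(u)$ be the slope of $\psi(u,\cdot)$ and put $\bar c=E\{a(U)c(U)\}$. The latent response $Y+c(U)-\bar c$, with distortion $\psi\{u,y-c(u)+\bar c\}$, satisfies (M1) and (M2) with the same slopes. ∎

## 7 Discussion

Under the conditions above, covariate adjustment needs no model for the action of the confounder beyond preservation of order and absence of distortion on average. Linearity of the regression plays no part in the derivation of (2). The same argument identifies a nonlinear latent regression function on the region of overlap.

This generality requires assumptions that the multiplicative theory does not. We need continuous distorted predictors, an increasing response distortion, overlap, and, for estimation, smooth conditional densities. Only finitely many derivatives and moments are used, but their number grows as $\epsilon$ decreases. The estimator uses $s$ and some of the bounds that define the class.

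Several questions remain open. We have not determined the subpolynomial factors in the rate for $s\le d/4$, and we do not claim that $\Sigma$ is the smallest attainable variance. Inference after selecting $\hat{\mathcal A}$ is valid for each fixed model, with no claim of uniformity. The results are asymptotic. The weights in (5) can be large, and finite sample performance has not been studied.

## Appendix

Both lemmas hold uniformly over a class. The definitions in Section 3 give

$$|\xi_i(w)|+|\zeta_i(w)|\le Cb^{-k}R_i,\qquad \int_{\mathcal R}\{1+|\xi_i(w)|+|\zeta_i(w)|\}\,dw\le CR_i . \tag{15}$$

Because of the cutoff, every derivative of $\Lambda_i(w,\cdot)$ of fixed order is bounded by $C\{1+|\xi_i(w)|\}$ for $w\in\mathcal R$.

### Lemma 1

*(a) $|E(T_i^*\mid U_i)-T(U_i)|\le C(m^{-2s/d}+n^{-1})$.*

*(b) There is a function $T_i^\infty$ of observation $i$, not depending on $n$, such that*

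$$|T_i^\infty|\le CR_i,\qquad |T_i^*-T_i^\infty|\le C(r_n+b)R_i,$$

$$E(T_i^\infty\mid U_i)=T(U_i),\qquad T_i^\infty(-\alpha^{\rm T},1)^{\rm T}=\eta_i .$$

#### Proof

We have $F_r=F_r^\circ\circ\phi_r^{-1}$ and

$$f=f^\circ\{\phi^{-1}(u,x),z\mid u\}\prod_r\partial_x\phi_r^{-1},\qquad g=f\,M\{u,\gamma_0+\gamma^{\rm T}\phi^{-1}(u,x)+\delta^{\rm T}z\}.$$

By (C2), $\vartheta$ is $s$-regular. The vanishing moments of the kernel therefore give

$$E\{\xi_i(w)\mid U_i=u\}=\vartheta(w,u)+O(n^{-1})\qquad(w\in\mathcal R). \tag{16}$$

Let $\theta^*(w,u)$ be the fit computed from $\zeta_j^*(w)$. It is the population least squares projection of the left side of (16) onto polynomials in the bin. By (C1), the population Gram matrices are uniformly positive definite, so this projection is uniformly bounded in the supremum norm. It also reproduces polynomials of degree less than $s$. Taylor approximation in $u$ then gives

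$$|\theta^*(w,u)-\vartheta(w,u)|\le Cr_n . \tag{17}$$

By (16) and (17), the conditional mean of the integrand of $T_i^*$ is

$$G(w,\theta^*)+\dot G(w,\theta^*)[\vartheta-\theta^*]+O(n^{-1})=G(w,\vartheta)+O(r_n^2+n^{-1}).$$

With (3), this proves (a).

For (b), replacing $\theta^*$ by $\vartheta$ in $T_i^*$ costs at most $Cr_nR_i$, by (15) and (17). What remains is

$$T(U_i)+\int\dot G\{w,\vartheta(w,U_i)\}[\xi_i(w)-\vartheta(w,U_i)]\,dw . \tag{18}$$

By (C3), the coefficient $\dot G\{w,\vartheta(w,u)\}$ vanishes outside $\mathcal R$. It is bounded and Lipschitz in $w$ on $\mathbb R^k$, uniformly in $u$. Hence (18) has a limit $T_i^\infty$ as $b\to0$, with error at most $CbR_i$, and $|T_i^\infty|\le CR_i$. Letting $n\to\infty$ in (a) gives its conditional mean.

To evaluate the limit, multiply on the right by $(-\alpha^{\rm T},1)^{\rm T}$. The term $T(U_i)$ gives the second term of (7). The coordinates $(f,g)$ give the first term, because $f_V=f/\prod_rf_r$ on the support of $h$. The coordinates of $\xi_i$ corresponding to $F_r$ and $f_r$ give

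$$\int\frac{\partial H}{\partial v_r}\,\rho\,1(V_r\le v_r)\,dv\,dz+\int(H\rho)\big|_{v_r=V_r}\,dv_{-r}\,dz=-\int H\frac{\partial\rho}{\partial v_r}1(V_r\le v_r)\,dv\,dz .$$

The integration by parts is valid because (C3) and continuity make $f$ and $f_r$ positive near the relevant points, so $\rho$ is smooth there. Subtracting $\vartheta$ in (18) centers these terms given $U_i$. Since $V_r$ is uniform given $U$, the result is the third term of (7). ∎

### Lemma 2

*Let $\Delta_i=\hat T_i-T_i^*$. Conditionally on the bin memberships, on $E_n$:*

*(a) $|E\Delta_i|\le C/n$;*

*(b) $\max_iE|\Delta_i|^2=o(1)$;*

*(c) each entry of $\sum_i\Delta_i$ has variance $o(n)$.*

#### Proof

Under the conditioning, the observations $O_i$ are independent, and identically distributed within each bin. In particular, $\bar\zeta_{i\nu}$ is independent of $O_i$. Put $\upsilon_n=b^{-k}L^{-1/2}\le n^{-3\epsilon/8}$. By (15), (C4) and the Marcinkiewicz–Zygmund inequality, for each fixed $l\ge2$,

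$$E|\bar\zeta_{i\nu}(w)-\zeta_j^*(w)|^l\le C\upsilon_n^l . \tag{19}$$

(a) Condition also on $O_i$, and expand $\Lambda_i(w,\cdot)$ about $\zeta_j^*(w)$ through order $N$. The constant term yields $T_i^*$, since $\sum c_\nu=1$. The linear term has mean zero.

For $2\le l\le N$, consider a central moment of order $l$ of an average of $\nu L$ independent, identically distributed vectors. By the moment–cumulant formula, it is a polynomial in $1/(\nu L)$ of degree at most $l-1$, without constant term. Its coefficients do not depend on $\nu$. All these terms therefore cancel by (5).

By (15) and (19), the integrated remainder has conditional mean at most $CR_i\upsilon_n^{N+1}\le CR_i/n$ in norm. This proves (a).

(b) The mean value theorem, Minkowski's inequality conditionally on $O_i$, (15) and (19) give $E|\Delta_i|^2\le C\upsilon_n^2$.

(c) Let $S_{i\nu}$ be the set of $\nu L$ successors of $i$, and let $\dot\Lambda_i$ be the derivative in $\zeta$. A first order expansion gives

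$$\Delta_i=\sum_\nu\frac{c_\nu}{\nu L}\sum_{l\in S_{i\nu}}D_{il}+\Delta_i',\qquad D_{il}=\int_{\mathcal R}\dot\Lambda_i(w,\zeta_j^*)[\zeta_l(w)-\zeta_j^*(w)]\,dw .$$

As in (b), $E|\Delta_i'|^2\le C\upsilon_n^4$. Each $\Delta_i'$ shares observations with at most $2NL$ others. Their sum thus has variance at most $CnL\upsilon_n^4\le Cn^{1-\epsilon/2}$.

For the linear terms, $E(D_{il}\mid O_i)=0$ and $|D_{il}|\le Cb^{-k}R_iR_l$. Since $\chi=1$ near $\zeta_j^*$, differentiating (4) gives

$$\dot\Lambda_i(w,\zeta_j^*)[\cdot]=\ddot G(w,\theta^*)\big[\xi_i-\theta^*,\ \dot\theta[\cdot]\big],$$

where the bounded linear map $\dot\theta$ depends on $O_i$ only through $U_i$. By (16) and (17), $E(\xi_i-\theta^*\mid U_i)=O(r_n)$. Hence $\bar D_l=E(D_{il}\mid O_l)$ does not depend on $i$, has mean zero, and satisfies $|\bar D_l|\le Cr_nR_l$.

For each $\nu$, subject $l$ belongs to exactly $\nu L$ of the sets $S_{i\nu}$. The terms $\bar D_l$ therefore contribute $\sum_l\bar D_l$, whose variance is at most $Cnr_n^2$.

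The remaining terms $D_{il}-\bar D_l$ have mean zero given either observation, so terms with distinct unordered pairs are uncorrelated. On $E_n$ no pair occurs in both orders. For each $\nu$, their contribution has variance at most

$$Cn(\nu L)(\nu L)^{-2}b^{-2k}\le Cn\upsilon_n^2 .$$

Since $N$ is fixed, all three contributions are $o(n)$. ∎
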